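# Rotting bandits on a partial order are no harder than the stochastic bandits they contain

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rested rotting bandit, each pull of an arm is worth at most the previous one, and nothing links different arms. The pulls therefore form $K$ disjoint chains. We let them form an arbitrary, possibly infinite, partial order, which covers ranked arms, arms that unlock other arms, and arms that split. For every order and every horizon $T$, we determine the minimax regret up to a factor $O(\log^{5/2}T)$. With decay bound $L$ and noise level $\sigma\le L$, it is $\sigma\Gamma_T+L\omega_T$. Here $\omega_T$ is an effective number of arms, and $\Gamma_T$ measures the hardest stationary bandit that fits inside the order. A single anytime algorithm, UpWind, attains this rate without knowing $L$ or the part of the order that it has not reached. For $K$ chains we recover the bounds of Seznec et al. (2019) and Heidari et al. (2016). For infinitely many ranked rotting arms the rate is $\widetilde\Theta(\sqrt T)$, whereas a reduction to chains gives $\widetilde O(T^{3/4})$.

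## 1 Introduction

A rotting bandit models options that lose value through use. Heidari et al. (2016) solved the noiseless problem, and Levine et al. (2017) obtained regret $\widetilde O(K^{1/3}T^{2/3})$ under noise. Seznec et al. (2019) then reached the stationary rate $\widetilde O(\sqrt{KT})$ with FEWA, which compares arms through averages of their latest rewards over windows of all lengths. Later work gave an index version called RAW-UCB (Seznec et al., 2020), and treated random reservoirs of arms (Kim et al., 2022) and pulls that also wear out neighboring arms (Genalti et al., 2026).

FEWA relies on one fact: a past pull of an arm bounds the value of its next pull. Many problems offer other comparisons of this kind. If arms are ranked, a poor result on one arm is evidence against every arm ranked below it. In a search tree whose value fades with depth, a poor node is evidence against its whole subtree. In both cases the pulls are partially ordered, and averaging along a single chain can discard most of the evidence. Is rotting still free once we leave chains, and what replaces $\sqrt{KT}$?

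Several neighboring problems have been studied. Arm-acquiring and branching bandits (Whittle, 1981; Weiss, 1988) have known dynamics. Selection in a heap (Frederickson, 1993) has exact observations. Chan et al. (2007) impose precedence between groups of arms in a parametric model. Isotonic regression on partial orders (Han et al., 2019; Deng and Zhang, 2020) and isotonic subgroup selection (Müller et al., 2023) share our monotonicity assumption, but their design does not depend on the responses. Our learner chooses its own design and pays for every point in it.

We answer the question for all partial orders. Take sets of pulls $B_1,\dots,B_m$ with no comparison between different sets. Giving each set a constant mean produces a stationary bandit with regret of order $\sigma\sum_j\sqrt{|B_j|}$. We prove that, up to logarithms, *no rotting instance is harder than the hardest of these stationary ones*. The logarithms involve only $T$, even when exponentially many pulls are within reach. The lower bound also holds for learners that know the whole order and may ignore its prerequisites, so neither advantage improves the rate.

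## 2 Preliminaries

Let $(P,\preceq)$ be a partially ordered set of *items*. An item stands for one pull and can be used once. It is *available* when it has not been pulled and all its predecessors have. We assume that each item has finitely many predecessors and that finitely many items are available at any time.

At round $t$ the learner pulls an available item $v_t$ and observes $r(v_t)=\mu(v_t)+\varepsilon(v_t)$. The function $\mu$ is fixed and unknown. Given the history and $v_t$, the noise is $\sigma^2$-sub-Gaussian. For a finite set $W$, we write $\mu(W)$, $r(W)$ and $\varepsilon(W)$ for sums over $W$.

**Assumption 1.** If $v$ is minimal in $P$, then $\mu(v)\in[0,L]$. Otherwise,
$$0\le \min_{u\prec v}\mu(u)-\mu(v)\le L .$$

Every non-increasing $\mu:P\to[0,L]$ qualifies. When $P$ consists of $K$ infinite chains, this is the model of Seznec et al. (2019).

An *ideal* is a subset closed under taking predecessors. An *up-set of $Z$* is a subset of $Z$ closed under taking successors within $Z$. The pulled set $I_t=\{v_1,\dots,v_t\}$ is an ideal. The letter $C$ denotes absolute constants, which we do not optimize.

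**The learning problem.** Let $J_t$ be the first $t$ items pulled by the oracle that always takes an available item of largest mean, with a fixed rule for ties.

**Proposition 1.** The oracle's $t$-th item has mean $\lambda_t=\max_{v\notin J_{t-1}}\mu(v)$. Hence $J_T$ maximizes $\mu(I)$ over all sets $I$ of $T$ items.

Indeed, every item outside $J_{t-1}$ equals or lies above an available item, whose mean is at least as large. For $T\le|P|$, the regret is $R_T=\mu(J_T)-\mu(I_T)$. Let $D=I_T\setminus J_T$ be the set of overpulls. If $D$ is nonempty, then, as in Seznec et al. (2019),
$$R_T\le\sum_{x\in D}\big(\mu^+-\mu(x)\big),\qquad \mu^+=\max_{v\notin I_T}\mu(v).\tag{1}$$

**Two parameters of the order.** Disjoint nonempty sets $B_1,\dots,B_m$ are *independent blocks* if no item of one is comparable to an item of another. For a finite set $S$, let $\omega(S)$ be the size of its largest antichain, and let
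$$\Gamma(S)=\max\Big\{\sum_j\sqrt{|B_j|}\;:\;B_1,\dots,B_m\subseteq S\text{ independent blocks}\Big\}.$$
Both quantities increase with $S$ and are unchanged when the order is reversed. There are at most $\omega(S)$ blocks, so
$$\omega(S)\le\Gamma(S)\le\sqrt{\omega(S)\,|S|}.\tag{2}$$
Only items that one allocation takes and another omits can cause regret. We therefore set
$$\Gamma_T=\max_{I,J}\Gamma(I\setminus J),\qquad \omega_T=\max_{I,J}\omega(I\setminus J),$$
where $I$ and $J$ range over ideals with exactly $T$ items.

**Known regret bounds.** For $K\le T$ chains, $\omega_T=K-1$ and $\Gamma_T\asymp\sqrt{(K-1)T}$. In that case the noiseless minimax regret lies between $L(K-1)/2$ and $L(K-1)$ (Heidari et al., 2016). Under noise, FEWA has expected regret at most $13\sigma(\sqrt{KT}+K)\sqrt{\log T}+2KL$ (Seznec et al., 2019, Thm. 1). Our proofs do not use these results.

## 3 UpWind: Upper confidence bounds on upward-closed windows

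On a chain, a window consists of the last $h$ pulls. In general, we call *window of $v$* any nonempty up-set of $P_{\prec v}=\{u:u\prec v\}$. Every item in such a window has mean at least $\mu(v)$.

An item can have exponentially many windows, so the confidence width has to depend on their shape. For $x\in W$, define the depth $d_W(x)=|\{y\in W:y\preceq x\}|$, and set
$$\kappa(W)=\sum_{x\in W}\frac1{\sqrt{d_W(x)}}.$$
A chain of $h$ items has $\kappa\le2\sqrt h$. An antichain of $h$ items has $\kappa=h$, which reflects that its items can be selected one by one for their noise.

> **Algorithm 1: UpWind** (input $\sigma$)
>
> At round $t=1,2,\dots$:
>
> 1. Set $c_t=36\,\sigma\sqrt{\log(t+1)}$.
> 2. Give each available item $v$ the index
> $$U_t(v)=\min_{W\text{ window of }v}\frac{r(W)+c_t\,\kappa(W)}{|W|},$$
> with $U_t(v)=+\infty$ if $v$ has no predecessor.
> 3. Pull an available item of largest index.

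On chains this is RAW-UCB up to constant factors in the bonus. Minimizing an average over up-sets also appears in the min-max formula of isotonic regression (Robertson et al., 1988).

**Runtime and memory usage.** UpWind needs only the past rewards and the order on pulled and available items. On a forest, each item has at most $t$ windows, and its index takes $O(t)$ time. On general orders we do not know how to compute the index in polynomial time. Appendix E gives a variant, Eff-UpWind, that computes each index once in $O(T^2)$ time. Its guarantee replaces one factor $\sqrt{\log T}$ by $\sqrt{\log N_T}$, where $N_T$ is the number of items that can be reached within $T$ rounds.

## 4 Regret analysis

**Theorem 1.** For every partial order, every $\mu$ satisfying Assumption 1 and every $T\le |P|$, UpWind satisfies
$$\mathbb E[R_T]\le C\sigma\,\Gamma_T\log^{5/2}(T+1)+L(\omega_T+1).$$
If $\sigma=0$, then $R_T\le L\omega_T$.

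**Theorem 2.** Fix any partial order and any $T\le|P|$, and let the noise be $\mathcal N(0,\sigma^2)$. For every policy there is a non-increasing $\mu:P\to[0,L]$ such that
$$\mathbb E[R_T]\ge\max\Big\{\frac{\min(\sigma,L)\,\Gamma_T}{8},\ \frac{L\omega_T}{4}\Big\}.$$
This holds even if the policy knows $P,T,\sigma,L$ and may pull any unpulled item at any round.

If $\omega_T=0$, there is only one ideal of size $T$ and the regret is zero. Hence, for every order, every horizon and all $\sigma\le L$, the minimax regret $R_T^\star$ satisfies
$$\tfrac1{12}\big(\sigma\Gamma_T+L\omega_T\big)\;\le\;R_T^\star\;\le\;C\big(\sigma\Gamma_T+L\omega_T\big)\log^{5/2}(T+1).$$

**Comparison to Seznec et al. (2019).** On $K$ chains our proof gives $O(\sigma\sqrt{KT\log T}+KL)$, which is their bound (Remark 1). For another order, one could cover the reachable items by chains and run FEWA. Even if prerequisites between chains could be ignored, the resulting guarantee would be no better than $\sigma\sqrt{\omega_TT}$. This can exceed the minimax regret by a power of $T$ (Section 5).

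**Comparison to deterministic rotting bandits.** Without noise, the minimax regret lies between $L\omega_T/4$ and $L\omega_T$ on every order. The costs of noise and decay are additive, but each has its own parameter. By (2), for fixed $\sigma,L>0$, regret $O(T^{1-\epsilon})$ is attainable for some $\epsilon>0$ exactly when this is true without noise.

**Comparison to stochastic bandits.** In the instances of Theorem 2, each block is a stationary arm with a limited number of pulls, and it competes with a reserve of known mean. Theorem 1 shows that arbitrary decay along the order adds only logarithmic difficulty to these instances.

### 4.1 Sketch of the proof

A union bound over $P$ would be too expensive. Instead, we approximate a window by up-sets with few generators, and we name each generator by the round in which it was pulled. Membership in such a set is decided before the item's noise is drawn, so martingale bounds apply.

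**Proposition 2.** Let $\xi_t$ be the event that $|\varepsilon(W)|\le c_t\kappa(W)$ for every $s\le t$, every $Z\in\{P\}\cup\{P_{\prec v}:v\in J_t\}$, and every up-set $W$ of $Z\cap I_s$. Then $\mathbb P(\xi_t)\ge1-2(t+1)^{-5}$.

**Pulled items.** The indices of the oracle's items are valid upper bounds on $\xi_t$. As a result, every window of a pulled item has a high optimistic average.

**Lemma 1.** Suppose $D\neq\emptyset$ and $t\le T$. On $\xi_t$, every window $W$ of $v_t$ satisfies $\mu^+|W|\le r(W)+c_t\kappa(W)$.

**Relating UpWind to the oracle policy.** To sum these inequalities, we tile the overpulls with windows. List the maximal items of a finite set $S$ as $w_1,\dots,w_m$. This listing partitions $S$ into the *cells*
$$C_k=\{x\in S: x\preceq w_k,\text{ and }x\not\preceq w_l\text{ for all }l<k\}.$$

**Lemma 2.** Let $\tau$ be the last round $t\le T$ at which $\xi_t$ fails, with $\tau=0$ if there is none. Let $S=D\setminus I_\tau$. For every listing of the $m$ maximal items of $S$,
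$$R_T\le L\tau^2+Lm+5c_T\sum_{k=1}^m\kappa(C_k).$$

**From cells to independent blocks.** On chains, the cells are already independent blocks. In general they can be comparable to each other in complicated ways. Two combinatorial lemmas close this gap.

**Lemma 3.** For every finite partial order $S$ and every $s\ge1$, at most $256\sqrt s\,\Gamma(S)$ items satisfy $d_S(x)\le s$.

**Lemma 4.** Every partial order $S$ with $n\ge1$ items has a listing of its maximal items such that
$$\sum_k\kappa(C_k)\le1024\,(2+\log_2n)^2\,\Gamma(S).$$

Lemmas 2 and 4 give, on every run,
$$R_T\le L\tau^2+L\,\omega(D)+\beta_T\,\Gamma(D),\qquad \beta_T=5120\,c_T(2+\log_2T)^2.\tag{3}$$
Thus, outside the rare case of a large $\tau$, UpWind can suffer large regret only if its own overpulls contain the blocks of a hard stationary problem.

### 4.2 Problem-dependent guarantees

Inequality (3) involves the actual overpulls, so it adapts to the gaps. For a nonempty set $B$ disjoint from $J_T$, let $\Delta(B)=\lambda_T-\mu(B)/|B|\ge0$.

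**Theorem 3.** UpWind satisfies
$$\mathbb E[R_T]\le2L(\omega_T+1)+\max\sum_j\min\Big\{2\beta_T\sqrt{|B_j|},\ \frac{\beta_T^2}{\Delta(B_j)}\Big\}.$$
The maximum is over ideals $I$ of size $T$ and independent blocks $B_j\subseteq I\setminus J_T$.

Choosing an item of largest mean in each block gives an antichain. The last term is therefore at most
$$\beta_T^2\,\sup_A\sum_{x\in A}\frac1{\lambda_T-\mu(x)},$$
where $A$ ranges over finite antichains outside $J_T$. The usual sum over suboptimal arms becomes a maximum-weight antichain.

## 5 Examples

**Splitting arms.** We start with one arm. Each arm lasts $\ell$ pulls and is then replaced by two new arms. The order is a binary tree whose nodes are chains of length $\ell$.

**Arms on a grid.** Each point of $\mathbb N^d$, for fixed $d\ge2$, is an arm that lasts $\ell$ pulls. It opens once all coordinatewise smaller arms are exhausted.

**Proposition 3.** If $T/\ell$ exceeds a constant (depending on $d$ for the grid), the parameters are as follows.

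| Order | $\omega_T$ | $\Gamma_T$ |
|---|---|---|
| Splitting arms | $\Theta(T/\ell)$ | $\Theta(T/\sqrt\ell)$ |
| Grid | $\widetilde\Theta\big((T/\ell)^{1-1/d}\big)$ | $\widetilde\Theta\big(\sqrt\ell\,(T/\ell)^{1-1/d}\big)$ |

For splitting arms, $\log N_T$ is at least of order $T/\ell$, so a union bound over reachable items would lose a factor $\sqrt{T/\ell}$. On the grid with $\ell=\sqrt T$, the parameter $\Gamma_T$ differs by a power of $T$ from both $\omega_T$ and $\sqrt{\omega_TT}$.

**Ranked arms.** Consider infinitely many rotting arms with means in $[0,1]$ and $\sigma\le1$. Suppose that $\mu_i(n)\ge\mu_{i+1}(n)$ for every arm $i$ and pull count $n$. This is the grid with $d=2$ and $\ell=1$. UpWind is a legal policy in the usual bandit protocol, and Theorem 2 covers every such policy. The minimax regret is therefore $\widetilde\Theta(\sqrt T)$, the rate of a two-armed stationary bandit.

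**Pure noise.** The rate also has a probabilistic form. Attach independent standard Gaussians $g(v)$ to the items, and let $G_T=\mathbb E\max_I g(I)$, where $I$ ranges over ideals of size $T$.

**Proposition 4.** $\Gamma_T/\sqrt{2\pi}\le G_T\le C\,\Gamma_T\log^{3/2}(N_T+1)$.

So when $\sigma=L=1$ and $N_T$ is polynomial in $T$, the minimax regret equals, up to logarithms, what a clairvoyant player would collect from noise alone.

## 6 Conclusion

We determined the minimax regret of rotting bandits on every partial order, up to logarithms of the horizon. The equivalence with stationary bandits found by Seznec et al. (2019) holds in this generality, provided that the stationary problem is the hardest one contained in the order.

Three questions remain open here. The first is the exact logarithmic factor. The second is whether Theorem 1 can be attained in polynomial time on every order. The third is whether $G_T$ still gives the rate when an item can be unlocked by any one of several sets of prerequisites.

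## A Proof of core UpWind guarantees

**Proof of Lemma 1.** Let $u$ be the first item of the oracle's sequence that is not in $I_{t-1}$. Since $|I_{t-1}|<t$, we have $u\in J_t$. Its predecessors come earlier in that sequence, so $u$ is available. Proposition 1 gives $\mu(u)=\max_{v\notin I_{t-1}}\mu(v)\ge\mu^+$.

Every window $W$ of $u$ is an up-set of $P_{\prec u}=P_{\prec u}\cap I_t$. On $\xi_t$, it therefore satisfies
$$r(W)+c_t\kappa(W)\ge\mu(W)\ge|W|\,\mu(u).$$
Hence $U_t(v_t)\ge U_t(u)\ge\mu^+$. ∎

**Proof of Lemma 2.** We may assume $D\ne\emptyset$. By Assumption 1 and induction, $\mu(v_t)\ge-L(t-1)$. Also $\mu^+\le L$. The items of $D\cap I_\tau$ thus contribute at most $L\tau^2$ to (1).

Suppose $S\ne\emptyset$. Then $\tau<T$, so $\xi_T$ holds, and Lemma 1 applies to every item of $S$. The set $S=I_T\setminus(J_T\cup I_\tau)$ is an up-set of $I_T$, and each $\{v_s\}$ is an up-set of $I_s$. Therefore
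$$r(S)\le\mu(S)+c_T\kappa(S),\qquad |\varepsilon(x)|\le c_T\quad\text{for all }x\in I_T.\tag{4}$$

*The body of a cell.* Let $W_k=C_k\setminus\{w_k\}$. Suppose that $x\in W_k$ and $x\preceq y\prec w_k$. Then $y\in I_T$, and hence $y\in S$. Moreover, $y\not\preceq w_l$ for $l<k$, because the same is true of $x$. So $y\in W_k$. Thus $W_k$ is either empty or a window of $w_k$. Since $\kappa(W_k)\le\kappa(C_k)$, Lemma 1 gives
$$\mu^+|W_k|\le r(W_k)+c_T\kappa(C_k).\tag{5}$$

*The top of a cell.* If $w_k$ is minimal in $P$, then $\mu^+\le L\le\mu(w_k)+L$. Otherwise, choose a predecessor $u$ of $w_k$ with the smallest mean. By monotonicity we can take $u$ maximal in $P_{\prec w_k}$, so that $\{u\}$ is a window. Lemma 1, (4) and Assumption 1 give
$$\mu^+\le r(u)+c_T\le\mu(u)+2c_T\le\mu(w_k)+L+2c_T.$$
In both cases,
$$\mu^+\le r(w_k)+L+3c_T.\tag{6}$$

Summing (5) and (6) over the cells and using (4), we obtain
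$$\sum_{x\in S}\big(\mu^+-\mu(x)\big)\le Lm+c_T\Big(\kappa(S)+3m+\sum_k\kappa(C_k)\Big).$$
Depth in a cell is at most depth in $S$, so $\kappa(S)\le\sum_k\kappa(C_k)$. Each cell contains an item of depth one, so $m\le\sum_k\kappa(C_k)$. The lemma follows. ∎

## B Proofs of auxiliary results

The next lemma supplies the approximations for a chaining argument (Dudley, 1967). Describing a set by a few generators is a standard device for intersection-closed classes (Helmbold et al., 1990).

**Lemma 5.** Let $W$ be a finite partial order. There are sets $A_j\subseteq W$, for $j\ge0$, whose generated up-sets $W_j=\{x\in W:x\succeq a\text{ for some }a\in A_j\}$ satisfy $W=W_0\supseteq W_1\supseteq\cdots$, are eventually empty, and obey
$$\sum_{j\ge0}\sqrt{|W_j\setminus W_{j+1}|\,\big(|A_j|+|A_{j+1}|\big)}\le8\,\kappa(W).$$

*Proof.* Let $X_0=W$, and form $X_{j+1}$ by keeping each item of $X_j$ independently with probability $1/2$. Let $A_j$ be the set of minimal items of $X_j$. The resulting up-sets are nested and, almost surely, eventually empty.

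Put $p_j=2^{-j-1}$ and $n_j=\sum_x(1-p_j)^{d_W(x)}$. Then $\mathbb E|W\setminus W_{j+1}|=n_j$. Since $1-p_j\ge1/2$,
$$\mathbb E|A_j|=2p_j\sum_x(1-2p_j)^{d_W(x)-1}\le4p_jn_j,\qquad \mathbb E|A_{j+1}|=p_j\sum_x(1-p_j)^{d_W(x)-1}\le2p_jn_j,$$
with the convention $0^0=1$. By Cauchy–Schwarz, the $j$-th term of the sum has expectation at most $\sqrt{6p_j}\,n_j$. For every $d\ge1$,
$$\sum_j\sqrt{p_j}\,e^{-dp_j}\le\frac1{2-\sqrt2}\sum_j\int_{p_j/2}^{p_j}\frac{e^{-dy}}{\sqrt y}\,\mathrm dy\le\frac{\sqrt\pi}{(2-\sqrt2)\sqrt d}.$$
As $\sqrt{6\pi}/(2-\sqrt2)<8$, the expected sum is at most $8\kappa(W)$. Some outcome therefore satisfies the bound. ∎

**Proof of Proposition 2.** Assume $\sigma>0$, since otherwise the noise vanishes. Fix $s\le t$, one of the $t+1$ deterministic sets $Z$, and sets of rounds $A,A'\subseteq\{1,\dots,t\}$ with $m=|A|+|A'|\ge1$. Let $E$ be the set of rounds $k\le s$ such that

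- $v_k\in Z$,
- $v_k\succeq v_a$ for some $a\in A$, and
- $v_k\succeq v_a$ for no $a\in A'$.

The relation $v_k\succeq v_a$ forces $a\le k$. So whether $k\in E$ is determined by $v_1,\dots,v_k$, before the noise of round $k$ is drawn. The exponential supermartingale then gives, for every real $\theta$,
$$\mathbb E\exp\Big(\theta\sum_{k\in E}\varepsilon(v_k)-\tfrac12\theta^2\sigma^2|E|\Big)\le1.$$
By Markov's inequality, for all $h\ge1$ and $z>0$,
$$\mathbb P\Big(|E|=h,\ \Big|\sum_{k\in E}\varepsilon(v_k)\Big|>\sigma\sqrt{2hz}\Big)\le2e^{-z}.\tag{7}$$

Take $z=10m\log(t+1)$. There are at most $(t+1)^3$ triples $(s,Z,h)$, and at most $(2t)^m\le\big((t+1)^2/2\big)^m$ pairs $(A,A')$ of total size $m$. The total failure probability is at most
$$2(t+1)^3\sum_{m\ge1}\big(\tfrac12(t+1)^{-8}\big)^m\le2(t+1)^{-5}.$$

Assume that no failure occurs, and let $W$ be an up-set of $Z\cap I_s$. Apply Lemma 5 to $W$. Because $W$ is an up-set, $W_j$ consists of all items of $Z\cap I_s$ that equal or lie above an item of $A_j$. So each nonempty $W_j\setminus W_{j+1}$ is the set of items pulled in the rounds of some $E$, with $m=|A_j|+|A_{j+1}|$. Summing over $j$,
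$$|\varepsilon(W)|\le\sigma\sqrt{20\log(t+1)}\cdot8\kappa(W)\le c_t\kappa(W).\qquad∎$$

The next proof uses random isolation (Valiant and Vazirani, 1986). Fox (2006) and Fox and Pham (2024) obtain related families of incomparable sets by other methods.

**Proof of Lemma 3.** For nonempty $Z\subseteq S$, let $s(Z)=\max_{x\in Z}d_Z(x)$. Choose $Z$ maximizing $|Z|/\sqrt{s(Z)}$, and call the maximum $\rho$. If nonempty, the set $\{x:d_S(x)\le s\}$ is a candidate, so it has at most $\rho\sqrt s$ items. It suffices to prove $\rho\le256\,\Gamma(S)$.

Write $q=s(Z)$ and $d_Z^+(x)=|\{y\in Z:y\succeq x\}|$. We have $\sum_xd_Z^+(x)=\sum_xd_Z(x)\le q|Z|$. Hence $Z'=\{x\in Z:d_Z^+(x)\le4q\}$ has at least $3|Z|/4$ items. By maximality of $\rho$, at most $\rho\sqrt{q/16}=|Z|/4$ items of $Z'$ satisfy $d_{Z'}(x)\le q/16$. So at least $|Z|/2$ items of $Z'$ have depth $d\in(q/16,q]$ in $Z'$.

Mark each item of $Z'$ independently with probability $p=1/(2q)$. Call $x\in Z'$ *isolated* if exactly one marked item $u$ satisfies $u\preceq x$. An item of depth $d\in(q/16,q]$ is isolated with probability
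$$dp(1-p)^{d-1}\ge\tfrac1{32}\cdot\tfrac12 .$$
Some marking therefore isolates at least $|Z|/128$ items.

Group the isolated items by their marked item $u$, and call the groups $B_u$. If $x\in B_u$, $y\in B_{u'}$ and $x\preceq y$, then $u\preceq y$, which forces $u=u'$. The nonempty groups are thus independent blocks. Each has at most $d_Z^+(u)\le4q$ items, so
$$\Gamma(S)\ge\sum_u\frac{|B_u|}{\sqrt{4q}}\ge\frac{|Z|}{256\sqrt q}=\frac{\rho}{256}.\qquad∎$$

We will use the following dyadic bound. For any function $h$ from a finite set to $\{1,\dots,n\}$,
$$\sum_xh(x)^{-1/2}\le\sum_{s\in\{1,2,4,\dots\},\ s<2n}\sqrt{2/s}\;\big|\{x:h(x)\le s\}\big|.\tag{8}$$
The right-hand sum has at most $2+\log_2n$ terms.

**Proof of Lemma 4.** List the maximal items in uniformly random order, as in min-wise hashing (Broder, 1997) and the partitions of Călinescu et al. (2001). Let $C(x)$ be the cell of $x$. Let $M(x)$ be the set of maximal items $w\succeq x$, and put $\phi(x)=\log|M(x)|\in[0,\log n]$.

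If $y\preceq x$, then $M(x)\subseteq M(y)$. The two items share a cell exactly when the first item of $M(y)$ lies in $M(x)$. Hence
$$\mathbb P\big(y\notin C(x)\big)=1-e^{\phi(x)-\phi(y)}\le\min\{1,\phi(y)-\phi(x)\}.\tag{9}$$

Fix an integer $s\ge1$. For each $x$, list the items $y\preceq x$ of $S$ as $y_1,y_2,\dots$ in nondecreasing order of $\phi$. Define
$$\theta(x)=\begin{cases}1&\text{if }d_S(x)<2s,\\ \min\{1,\phi(y_{2s})-\phi(x)\}&\text{otherwise.}\end{cases}$$
In the second case, $d_{C(x)}(x)\le s$ requires at least $s$ of $y_1,\dots,y_{2s}$ to fall outside $C(x)$. By (9) and Markov's inequality,
$$\mathbb P\big(d_{C(x)}(x)\le s\big)\le2\theta(x).\tag{10}$$
This bound is trivial in the first case.

To bound $\sum_x\theta(x)$, we use a second random partition. Draw $u$ uniformly from $[0,1)$, and split $S$ into layers according to $\lfloor\phi(x)+u\rfloor$. There are at most $2+\log n$ layers. If $d_S(x)\ge2s$, then with probability $\theta(x)$ the item $y_{2s}$ has a larger layer number than $x$, and then so do all later items in the list. In either case, $x$ has depth less than $2s$ within its layer with probability at least $\theta(x)$. Applying Lemma 3 to each layer and taking expectations gives
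$$\sum_x\theta(x)\le256\sqrt{2s}\,(2+\log n)\,\Gamma(S).$$

Combine this with (10), and apply (8) to $h(x)=d_{C(x)}(x)$. We obtain
$$\mathbb E\sum_k\kappa(C_k)\le1024\,(2+\log n)(2+\log_2n)\,\Gamma(S).$$
Some listing achieves this bound. ∎

## C Minimax regret analysis

**Proof of Theorem 1.** Apply Lemma 2 with the listing from Lemma 4. The maximal items of $S$ form an antichain in $D$, and $\Gamma(S)\le\Gamma(D)$. This proves (3). Since $D=I_T\setminus J_T$, we have $\omega(D)\le\omega_T$ and $\Gamma(D)\le\Gamma_T$. By Proposition 2,
$$\mathbb E[\tau^2]\le\sum_{t\ge1}2t^2(t+1)^{-5}\le1.$$
Taking expectations in (3) gives the bound. If $\sigma=0$, then $\tau=0$ and $\beta_T=0$. ∎

**Remark 1.** On disjoint chains, the cells are independent chains, so $\sum_k\kappa(C_k)\le2\Gamma(S)$. Inequality (3) and Theorem 3 then hold with $\beta_T=10c_T$. This gives regret $O(\sigma\sqrt{KT\log T}+KL)$. For stationary arms with a unique best arm, it gives $O(\sum_{i:\Delta_i>0}\sigma^2\log T/\Delta_i+KL)$.

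**Proof of Theorem 2.** We use Assouad's method. Han et al. (2019) use antichain perturbations in a similar way for regression.

*The instances.* Fix ideals $I,J$ of size $T$ and independent blocks $B_1,\dots,B_m\subseteq I\setminus J$. Add to each block every item that lies between two of its items. By transitivity, the enlarged blocks are still independent and still lie in $I\setminus J$. Let $B$ be their union, and put
$$H=(I\cap J)\ \cup\ \{x\notin B:x\prec b\text{ for some }b\in B\}\ \subseteq\ I.$$

The set $H$ is an ideal. To see this, suppose that $y\prec x\prec b\in B_j$ and $x\notin B$. If $y$ were in $B$, independence would put it in $B_j$. Then $x$ would lie between two items of $B_j$ and so belong to $B_j$, a contradiction. Moreover, predecessors of items of $B_j$ lie in $H\cup B_j$, and predecessors of items of $J\setminus I$ lie in $H\cup(J\setminus I)$.

For gaps $\Delta_j\in[0,L/2]$ and signs $e\in\{-1,1\}^m$, define
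$$\mu_e=\begin{cases}L&\text{on }H,\\ L/2+e_j\Delta_j&\text{on }B_j,\\ L/2&\text{on }J\setminus I,\\ 0&\text{elsewhere.}\end{cases}$$
The preceding facts show that $\mu_e$ is non-increasing. We also have $\{\mu_e>L/2\}\subseteq I$ and $\{\mu_e\ge L/2\}\supseteq J$. The optimal value is therefore $TL/2+\sum_v(\mu_e(v)-L/2)^+$. For any set $I_T$ of $T$ items,
$$R_T=\sum_{v\notin I_T}\big(\mu_e(v)-\tfrac L2\big)^++\sum_{v\in I_T}\big(\tfrac L2-\mu_e(v)\big)^+.$$

Draw the signs uniformly. Let $\mathbb P_j^\pm$ be the law of the interaction given $e_j=\pm1$. Keeping only the items in blocks gives
$$\mathbb E[R_T]\ge\sum_j\frac{\Delta_j}2\sum_{v\in B_j}\Big(\mathbb P_j^+(v\notin I_T)+\mathbb P_j^-(v\in I_T)\Big).\tag{11}$$

*The noise term.* Let $\sigma>0$. Choose blocks attaining $\Gamma_T$, and set $\Delta_j=\min(\sigma,L)/(2\sqrt{|B_j|})$. Each item is pulled at most once. With the other signs fixed, the chain rule bounds the Kullback–Leibler divergence between the laws for $e_j=1$ and $e_j=-1$ by
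$$\frac{|B_j|(2\Delta_j)^2}{2\sigma^2}\le\frac12.$$
By Pinsker's inequality and averaging over the other signs, $\mathbb P_j^+$ and $\mathbb P_j^-$ are within $1/2$ in total variation. Each bracket in (11) is then at least $1/2$, so $\mathbb E[R_T]\ge\min(\sigma,L)\Gamma_T/8$.

*The decay term.* Choose singleton blocks $B_j=\{a_j\}$ from an antichain attaining $\omega_T$, and set $\Delta_j=L/2$. Until $a_j$ is pulled, the observations do not depend on $e_j$. The probability of pulling $a_j$ is thus the same under both signs. Each bracket in (11) equals one, so $\mathbb E[R_T]\ge L\omega_T/4$.

In each case, some sign vector gives at least the average regret. The argument never required the policy to respect the order. ∎

## D Problem-dependent regret analysis

**Proof of Theorem 3.** Let $B_1,\dots,B_m$ attain $\Gamma(D)$. The sets $J_T\setminus I_T$ and $D$ have equal size. Means on the first are at least $\lambda_T$, and means on the second are at most $\lambda_T$. Hence
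$$R_T\ge\sum_{x\in D}\big(\lambda_T-\mu(x)\big)\ge\sum_j|B_j|\,\Delta(B_j).$$
Subtracting this from twice (3) gives
$$R_T\le2L(\tau^2+\omega_T)+\sum_j\Big(2\beta_T\sqrt{|B_j|}-|B_j|\,\Delta(B_j)\Big).$$
Each summand is at most $2\beta_T\sqrt{|B_j|}$. Completing the square shows that it is also at most $\beta_T^2/\Delta(B_j)$, read as $+\infty$ when $\Delta(B_j)=0$. Take expectations and use $\mathbb E[\tau^2]\le1$. ∎

## E Efficient algorithm Eff-UpWind

Eff-UpWind keeps only the windows $[u,v)=\{x:u\preceq x\prec v\}$. The block estimators of Fokianos et al. (2020) and Deng and Zhang (2020) make the same restriction in regression. Given $\delta\in(0,1)$, set $b=\sigma\sqrt{2\log(2N_T^2/\delta)}$. Any upper bound on $N_T$ may be used in its place. The algorithm pulls an available item that maximizes
$$U(v)=\min_{u\prec v}\Big(\frac{r([u,v))}{|[u,v)|}+\frac b{\sqrt{|[u,v)|}}\Big),$$
where minimal items have index $+\infty$. Each index is computed once, when its item becomes available, using $O(T^2)$ additions and order comparisons.

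**Theorem 4.** With probability at least $1-\delta$, Eff-UpWind satisfies
$$R_T\le L\omega_T+C\,b\,\Gamma_T\log^2(T+1).$$

*Proof.* Apply the martingale bound (7) to each of the at most $N_T^2$ fixed intervals between reachable items. With probability at least $1-\delta$, every such interval $W$ that is fully pulled by round $T$ satisfies $|\varepsilon(W)|\le b\sqrt{|W|}$. Assume this, and assume $D\ne\emptyset$.

The proof of Lemma 1 shows that every pulled item has index at least $\mu^+$. So, for $x\prec y\in I_T$,
$$\mu^+-\mu(x)\le\frac{2b}{\sqrt{|[x,y)|}}.\tag{12}$$
Taking $x$ to be a maximal predecessor of smallest mean gives $\mu^+-\mu(y)\le L+2b$. This also holds if $y$ has no predecessor. The maximal items of $D$ thus contribute at most $(L+2b)\,\omega(D)\le L\omega_T+2b\Gamma_T$ to (1).

For every other $x\in D$, let $h(x)=\max\{|[x,y)|:x\prec y\in D\}$. By (12), $x$ contributes at most $2b/\sqrt{h(x)}$. It remains to bound the size of $Z_s=\{x:h(x)\le s\}$. We do this by counting triples, as in Fox and Pham (2024, Lemma 6).

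For $Z\subseteq Z_s$, let $e(Z)=\sum_yd_Z(y)$ be the number of pairs $x\preceq z$ in $Z$. Each such pair has at most $s+1\le2s$ items $y$ with $x\preceq y\preceq z$. Therefore
$$\sum_{y\in Z}d_Z(y)\,d_Z^+(y)\le2s\,e(Z).$$
The items with $d_Z^+(y)>4s$ account for at most half of $\sum_yd_Z(y)$. Deleting all other items thus at least halves $e(Z)$. By Lemma 3 for the reversed order, this deletes at most $512\sqrt s\,\Gamma(D)$ items.

Since $e(Z_s)\le T^2$, the set is empty after at most $1+2\log_2T$ such steps. Hence
$$|Z_s|\le512\,(1+2\log_2T)\sqrt s\,\Gamma(D).$$
By (8), $\sum_xh(x)^{-1/2}\le C\,\Gamma_T\log^2(T+1)$, which completes the proof. ∎

## F Proofs for the examples

**Proof of Proposition 3.**

*Splitting arms.* An ideal with $T$ items exhausts at most $T/\ell$ arms. It is therefore a tree with at most $T/\ell+1$ leaves. This bounds $\omega_T$, and (2) gives $\Gamma_T\le\sqrt{T(T/\ell+1)}$.

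For the lower bound, let $T\ge3\ell$, and let $k\ge2$ be the largest integer with $(2^k-1)\ell\le T$. Let $I$ contain the first $k$ generations of arms, and let $J$ follow a single branch. The last of these generations has $2^{k-1}-1\ge T/(8\ell)$ arms disjoint from $J$. They are independent blocks of size $\ell$.

*Grid, lower bound.* Let $q=\lfloor(T/\ell)^{1/d}\rfloor$. Let $I$ contain all arms in $\{1,\dots,q\}^d$, and let $J$ follow the first axis. Coordinate sums split the cube into at most $dq$ antichains. One of them has at least $q^{d-1}/d$ arms, of which at most one meets $J$. The others are independent blocks of size $\ell$.

*Grid, upper bound.* Put $n=T/\ell+1$. Every arm met by an ideal of size $T$ lies in $X=\{x\in\mathbb N^d:\prod_kx_k\le n\}$. Independent blocks of items project to independent blocks of arms. Hence $\omega_T\le\Gamma(X)$ and $\Gamma_T\le\sqrt\ell\,\Gamma(X)$.

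The set $X$ is covered by at most $(1+\log_2n)^d$ dyadic boxes $Q=\prod_k[2^{a_k},2^{a_k+1})$, each with at most $n$ points. Let $\pi_k$ be the projection that deletes coordinate $k$. Independent blocks have disjoint images under $\pi_k$, because points on an axis-parallel line are comparable. The Loomis–Whitney inequality (1949) states that $|B|^{d-1}\le\prod_k|\pi_kB|$. With Hölder's inequality, it gives, for independent blocks in $Q$,
$$\sum_j|B_j|^{1/2}\le\sum_j|B_j|^{1-1/d}\le\sum_j\prod_k|\pi_kB_j|^{1/d}\le\prod_k|\pi_kQ|^{1/d}=|Q|^{1-1/d}.$$
Finally, $\Gamma$ is subadditive over unions because the square root is subadditive. So $\Gamma(X)\le(1+\log_2n)^d\,n^{1-1/d}$. ∎

**Proof of Proposition 4.** For the lower bound, take $I$, $J$, $H$ and blocks attaining $\Gamma_T$ as in the proof of Theorem 2. The union of $H$ with the blocks satisfying $g(B_j)>0$ is an ideal of size at most $T$. Complete it to size $T$ with the first items of a fixed linear extension of $J\setminus I$. Items outside the blocks are selected independently of their own values, so they contribute zero in expectation. Block $j$ contributes $\mathbb E[g(B_j)^+]=\sqrt{|B_j|/(2\pi)}$.

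For the upper bound, fix an ideal $J$ of size $T$. Then
$$G_T=\mathbb E\max_I\big(g(I\setminus J)-g(J\setminus I)\big).$$
The set $J\setminus I$ is an up-set of $J$. In the reversed order, $I\setminus J$ is an up-set of the set of reachable items outside $J$.

In each of these two fixed orders, consider the nonempty sets $E$ obtained by removing the up-set generated by $A'$ from the up-set generated by $A$. Let $M$ be the largest value of $|g(E)|/\sqrt{|E|(|A|+|A'|)}$ over both orders and all $A,A'$. A union bound gives
$$\mathbb P(M>z)\le4\sum_{m\ge1}(2N_T)^me^{-mz^2/2},$$
so $\mathbb EM\le C\sqrt{\log(N_T+1)}$.

By Lemma 5, each of the two differences $W$ satisfies $|g(W)|\le8M\kappa(W)$, with $\kappa$ computed in the corresponding order. Lemma 3 and (8) give $\kappa(W)\le C\,\Gamma_T\log(T+1)$. Since $T\le N_T$, the bound follows. ∎
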